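# Sharp Iteration Bounds for Local Search Steps in a Trust-Region Surrogate Management Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Gratton and Vicente showed that a derivative-free trust-region method remains globally convergent when each iteration begins with an arbitrary search step, accepted if it decreases $f$ by $\rho(\Delta_k)$. We determine how much such a step can change the number of iterations needed to produce an iterate or search point with gradient norm at most $\epsilon$. As in their experiment, the search is confined to a fixed multiple of the trust region, and each success enlarges the radius by a fixed factor. Worst cases are taken over all dimensions and all rigorous steps allowed by the framework.

If $\rho(\Delta)$ is proportional to $\Delta^p$ with $p\le2$, the order is $\epsilon^{-2}$ for every such search step. For $p>2$, the worst search step gives $\epsilon^{-p}$ and the best gives $\epsilon^{-p/(p-1)}\log(1/\epsilon)$. Our main result concerns a perfect surrogate, that is, exact minimization of $f$ over the search region. For $p>2$ and Lipschitz continuous first three derivatives, the order is $\epsilon^{-p/(p-1)}\log(1/\epsilon)+\epsilon^{-2p/(p+2)}$, and further smoothness does not lower it. The best power is therefore $p=4$, and with this search no forcing function gives $o(\epsilon^{-4/3})$. Drawing the search radius at random removes this barrier in expectation.

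**Keywords:** Surrogate modeling, trust-region methods, search step, forcing function, worst-case complexity.

## 1 Introduction

Surrogates are used in optimization to reach a solution sooner. The theory of surrogate management, however, mostly shows that they do not destroy convergence. Booker et al. [2] obtained such a guarantee by placing the surrogate in an optional search step, executed before the poll step of a direct-search method. Gratton and Vicente [9] replaced the poll step by a step of the derivative-free trust-region method in [6].

In [9], a search point is accepted when it decreases $f$ by at least $\rho(\Delta_k)$, where $\Delta_k$ is the trust-region radius. A subsequence of gradients tends to zero for essentially any forcing function $\rho$. The lim-type theorem of [9] takes $\rho$ linear, and its numerical experiment takes $\rho$ quadratic. In both, the search is *local*, meaning that the search point lies within a fixed multiple of $\Delta_k$ of the iterate.

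Existing complexity results for such methods bound the harm that a search step can do. For direct search with an arbitrary search step and $\rho(\Delta)\propto\Delta^p$, $p\ge2$, Vicente [12] proved an $\mathcal O(\epsilon^{-p})$ bound, which favors $p=2$. Derivative-free trust-region methods without a search step have an $\mathcal O(\epsilon^{-2})$ bound [8], and the stochastic method in [11] uses a quadratic test to accept sample points.

Accurate models are known to allow better rates. A modified trust-region method attains $\mathcal O(\epsilon^{-3/2})$ [7]. Regularized Taylor models of degree $q$ attain $\mathcal O(\epsilon^{-(q+1)/q})$ [1], which is optimal for methods based on derivatives [3]. Exact minimization over balls has also been studied, mainly under convexity or related conditions [4, 10].

The purpose of this paper is to find how much of this acceleration is available within the framework of [9]. We obtain the following sharp orders for $\rho(\Delta)\propto\Delta^p$. Here the first $q$ derivatives of $f$ are Lipschitz continuous, $s=\min\{q,3\}$, and the precise setting is that of Section 2.

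| Local search step | Power | Worst-case number of iterations |
|---|---|---|
| any | $p\le2$ | $\epsilon^{-2}$ |
| worst possible | $p>2$ | $\epsilon^{-p}$ |
| best possible | $p>2$ | $\epsilon^{-p/(p-1)}\log(1/\epsilon)$ |
| exact minimization of $f$ | $p>2$ | $\epsilon^{-p/(p-1)}\log(1/\epsilon)+\epsilon^{-2p/(p+s-1)}$ |

Thus neither forcing function used in [9] lets a local search step improve the order. For $p\ge2$, the best and worst exponents are Hölder conjugates, so any gain with a good surrogate comes with a loss with a bad one.

The last row is our main contribution. One might expect a perfect surrogate to do at least as well as Taylor models, whose exponent tends to $1$ as $q$ grows. Instead, for $q\ge3$ its exponent falls to $4/3$ at $p=4$ and then rises back towards $2$. The reason is that a cubic polynomial cannot have two wells, whereas a quartic can. We also prove that no other forcing function passes below $4/3$, and that a random search radius attains the third row for every $p>2$.

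Section 2 describes the algorithm. Section 3 contains the upper bounds and Section 4 the matching examples. We close with some remarks in Section 5.

## 2 Surrogate management with local search steps

### 2.1 The algorithm

We minimize $f:\mathbb R^n\to\mathbb R$. Norms are Euclidean and $B(x;\Delta)$ is the closed ball. The rigorous step uses a model
$$m_k(x_k+v)=f(x_k)+g_k^\top v+\tfrac12v^\top H_kv.$$
It is *fully linear* on $B(x_k;\Delta)$ if $|f-m_k|\le\kappa_{ef}\Delta^2$ and $\|\nabla f-\nabla m_k\|\le\kappa_{eg}\Delta$ on that ball.

The following is [9, Algorithm 2.2], with the search region and the radius update of [9, Section 4], where both factors equal $2$.

**Algorithm 2.1**

**Initialization:** Choose $x_0$, an initial model, a positive function $\rho$, and constants $0<\Delta_0\le\Delta_{max}$, $\theta\ge1$, $0<\gamma<1<\gamma_{inc}$, $0\le\eta_0\le\eta_1<1$ with $\eta_1>0$, $\kappa_{fcd}\in(0,1]$, $\epsilon_c>0$, and $\mu>\beta>0$. For $k=0,1,\ldots$ do the following.

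**Search Step:** Choose $z_k\in B(x_k;\theta\Delta_k)$ and let $d_k=f(x_k)-f(z_k)$. If $d_k\ge\rho(\Delta_k)$, the search succeeds: set $x_{k+1}=z_k$ and $\Delta_{k+1}=\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}$, choose a model at $x_{k+1}$, and skip the TR steps.

**TR Step 1 (criticality):** If $\|g_k\|>\epsilon_c$, set $\hat\Delta_k=\Delta_k$. Otherwise choose $\hat\Delta_k\le\Delta_k$ and a new model, certified fully linear on $B(x_k;\hat\Delta_k)$, such that $\hat\Delta_k\le\mu\|g_k\|$, and such that $\beta\|g_k\|\le\hat\Delta_k$ if $\hat\Delta_k<\Delta_k$.

**TR Step 2 (trial step):** Compute a step of length at most $\hat\Delta_k$ that reduces $m_k$ by at least $\frac{\kappa_{fcd}}2\|g_k\|\min\{\|g_k\|/\|H_k\|,\hat\Delta_k\}$. Form the ratio of actual to predicted reduction.

**TR Step 3 (update):**

- If the ratio is at least $\eta_1$, accept the step and choose $\Delta_{k+1}\in[\hat\Delta_k,\min\{\gamma_{inc}\hat\Delta_k,\Delta_{max}\}]$.
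- Otherwise, if the model is certified fully linear, set $\Delta_{k+1}=\gamma\hat\Delta_k$, and accept the step if and only if the ratio is at least $\eta_0$.
- Otherwise improve the model, keeping the iterate and the radius.

### 2.2 Search steps and the measure of complexity

We study
$$T_\epsilon=\min\big\{k:\ \min\{\|\nabla f(x_k)\|,\|\nabla f(z_k)\|\}\le\epsilon\big\}.$$
Rejected search points are included, so our lower bounds do not arise from discarding a stationary point. The next two assumptions are in force throughout.

**Assumption 2.1** *One has $f(x_0)-\inf f\le L_0$. For some $q\in\{1,2,\ldots,\infty\}$, the $j$-th derivative of $f$ is $L_j$-Lipschitz on $\mathbb R^n$, in the operator norm, for every integer $1\le j\le q$. We write $s=\min\{q,3\}$.*

**Assumption 2.2** *One has $\|H_k\|\le\kappa_{bhm}$, and at most $N$ consecutive iterations are model-improving.*

Except in Lemma 4.2 and Theorem 4.4, we take $\rho(\Delta)=\gamma_\rho\Delta^p$ with $\gamma_\rho,p>0$.

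**Definition 2.1** *Suppose that at each iteration a $C^1$ surrogate $\tilde f_k$ is available with*
$$|\tilde f_k-f|\le\kappa\Delta_k^p,\qquad\|\nabla\tilde f_k-\nabla f\|\le\kappa\Delta_k^{p-1}\qquad\text{on }B(x_k;\theta\Delta_k),$$
*and that $z_k$ is a global minimizer of $\tilde f_k$ on $B(x_k;r_k)$.*

1. *In a* surrogate search, *$r_k=\theta\Delta_k$. The case $\tilde f_k=f$ is the* exact search.
2. *In a* randomized surrogate search, *$\theta>1$ and $r_k$ is uniform on $[\Delta_k,\theta\Delta_k]$, conditionally on the past and on $\tilde f_k$.*

For example, the Taylor polynomial of degree $q$ is such a surrogate when $p=q+1$.

We always take $\epsilon$ sufficiently small. The positive constants $c,C$, and those hidden in $\mathcal O$ and $\asymp$, may depend on the parameters and constants above, but not otherwise on $f$, $n$, $k$, or $\epsilon$. Upper bounds hold for all values of these constants. A lower bound holds for all parameters of Algorithm 2.1, with suitable constants $L_j$ and model constants that do not depend on $\epsilon$.

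## 3 Complexity of reaching first-order stationarity

We first isolate what is needed from the rigorous step.

**Lemma 3.1** *There are $c_1,c_2>0$ with the following properties.*

1. *$\Delta_k\ge c_2\epsilon$ for all $k\le T_\epsilon$.*
2. *A rigorous iteration that is not model-improving either has $\Delta_{k+1}\le\gamma\Delta_k$ or is* productive, *meaning that $f(x_k)-f(x_{k+1})\ge c_1\Delta_k^2$.*
3. *If $N_s$ searches succeed and $N_{tr}$ rigorous iterations are productive before $T_\epsilon$, then*
$$T_\epsilon\le C\big(N_s+N_{tr}+\log(1/\epsilon)\big).\tag{1}$$
4. *For $p>2$ and either search of Definition 2.1, $N_{tr}\le C$.*

**Proof.** If $\Delta_{k+1}<\Delta_k$, the model is fully linear on $B(x_k;\hat\Delta_k)$. Moreover, $\|g_k\|\le C\hat\Delta_k$, either by TR Step 1 or by [9, Lemma 3.1], which gives this bound for a fully linear model whose ratio is below $\eta_1$. Hence $\|\nabla f(x_k)\|\le C\hat\Delta_k\le C\Delta_{k+1}/\gamma$, and item 1 follows by induction.

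If the iteration in item 2 has $\Delta_{k+1}>\gamma\Delta_k$, its ratio is at least $\eta_1$ and $\hat\Delta_k\ge\gamma\Delta_k/\gamma_{inc}$. Also $\|g_k\|\ge\min\{\epsilon_c,\hat\Delta_k/\mu\}\ge c\hat\Delta_k$. TR Step 2 then gives a decrease of at least $c_1\Delta_k^2$.

Successful searches and productive iterations multiply the radius by at most $\gamma_{inc}$. Every other iteration is model-improving or multiplies it by at most $\gamma$. Item 1 and Assumption 2.2 now give (1).

For the searches of Definition 2.1,
$$f(x)\ge f(z_k)-2\kappa\Delta_k^p\quad\text{for all }x\in B(x_k;r_k).\tag{2}$$
A productive iteration follows a failed search and moves within this ball. Thus $c_1\Delta_k^2\le(\gamma_\rho+2\kappa)\Delta_k^p$, so $\Delta_k\ge c$. Item 4 follows because $f$ decreases by at most $L_0$ in total. ■

The bound for arbitrary search steps now follows by the argument used in [12] for direct search.

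**Theorem 3.1** *For every search step, $T_\epsilon=\mathcal O(\epsilon^{-\max\{2,p\}})$.*

**Proof.** By Lemma 3.1, $N_s\le L_0/\rho(c_2\epsilon)$ and $N_{tr}\le L_0/(c_1c_2^2\epsilon^2)$. Apply (1). ■

A surrogate search may end at a point with a large gradient after decreasing $f$ very little. To obtain a better bound we therefore consider two consecutive searches. If both gain little, then $f$ has two interior near-minimizers on a line segment, and this limits its curvature there.

**Lemma 3.2** *Suppose that the surrogate search succeeds at iteration $k$ and that $\|\nabla f(x_{k+1})\|>\epsilon\ge4\kappa\Delta_k^{p-1}$. With $\tau=\max\{d_{k+1},\Delta_k^p\}$,*
$$\epsilon^2\le C\tau\left(\frac{d_k+\tau}{\Delta_k^2}+\Delta_k^{s-1}\right).\tag{3}$$

**Proof.** Let $r=\theta\Delta_k$. Since $\|\nabla\tilde f_k(x_{k+1})\|\ge3\epsilon/4$, the minimizer lies on the boundary. So $x_{k+1}=x_k+ru$, where $u$ is the unit vector opposite to $\nabla\tilde f_k(x_{k+1})$. Put
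$$\tau'=(1+2\kappa\gamma_{inc}^p)\tau,\qquad\psi(t)=f(x_k+tu)-f(x_{k+1})+\tau'.$$
Inequality (2) at iterations $k$ and $k+1$ shows that $\psi\ge0$ on $[-r,2r]$. In addition,
$$\psi(0)=d_k+\tau',\qquad\psi(r)=\tau',\qquad\psi'(r)\le-\epsilon/2.$$

A polynomial of degree at most three that is nonnegative on $[-1,2]$ and vanishes at $0$ and $1$ has two double roots, and is therefore zero. By compactness and scaling, every polynomial $Q$ of degree at most three that is nonnegative on $[-r,2r]$ satisfies
$$|Q''|\le C\,\frac{Q(0)+Q(r)}{r^2}\quad\text{on }[-r,2r].$$
Take for $Q$ the Taylor polynomial of $\psi$ of degree $s$ at $0$, plus a constant $Cr^{s+1}$ that bounds the remainder. Since $|\psi''-Q''|\le Cr^{s-1}$, we obtain
$$|\psi''|\le h:=C\big((d_k+\tau')/r^2+r^{s-1}\big)$$
almost everywhere on $[-r,2r]$.

Let $t=4\tau'/\epsilon$. If $t>r$, then $\epsilon^2<16\tau'^2/r^2$, which implies (3). If $t\le r$, then
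$$0\le\psi(r+t)\le\tau'-\frac{\epsilon t}2+\frac{ht^2}2=-\tau'+\frac{8h\tau'^2}{\epsilon^2}.$$
Hence $\epsilon^2\le8h\tau'$, which again implies (3). ■

**Theorem 3.2** *For $p>2$ and a surrogate search,*
$$T_\epsilon=\mathcal O\big(\epsilon^{-p/(p-1)}\log(1/\epsilon)+\epsilon^{-2p/(p+s-1)}\big).$$

**Proof.** By Lemma 3.1 it suffices to bound $N_s$. For a small constant $c_0\in(0,1)$, set
$$\delta_1=c_0\epsilon^{1/(p-1)},\qquad\delta=\min\{\delta_1,c_0\epsilon^{2/(p+s-1)}\}.$$
There are $\mathcal O(\delta^{-p})$ successful searches with $\Delta_k>\delta$. Divide the other successful searches before $T_\epsilon$ into maximal strings of consecutive iterations, which we call *climbs*. The radius grows geometrically along a climb, so each climb has length $\mathcal O(\log(1/\epsilon))$.

Let $k$ belong to a climb and suppose that $d_k\le\delta_1^p$. Then search $k+1$ succeeds. Otherwise $\tau\le C\Delta_k^p$, and (3) would give
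$$\epsilon^2\le C\big(\delta_1^{2p-2}+\delta^{p+s-1}\big),$$
which is false for small $c_0$.

Consequently, the last index $k$ of a climb satisfies one of the following:

(a) $k=T_\epsilon-1$ or $d_k>\delta_1^p$;

(b) search $k+1$ succeeds and $\Delta_{k+1}>\delta$.

There are $\mathcal O(\delta_1^{-p})$ climbs of type (a), with total length $\mathcal O(\delta_1^{-p}\log(1/\epsilon))$. There are $\mathcal O(\delta^{-p})$ climbs of type (b). If $p\le s+1$, then $\delta=\delta_1$ and the proof is complete.

Let $p>s+1$, and put $\alpha=2(p-1)/(p+s-1)-1>0$. In a climb of type (b), the radii form a geometric progression that starts at or above $c_2\epsilon$ and ends above $\delta/\gamma_{inc}$. Hence at least a fixed fraction of its indices satisfy
$$\Delta_k\ge\delta\epsilon^\alpha\ge\delta^p/\epsilon.$$
For such $k$, searches $k$ and $k+1$ both succeed, so $\tau\le Cd_{k+1}$. Then (3) yields
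$$d_k+d_{k+1}\ge c\min\{\epsilon\Delta_k,\ \epsilon^2/\Delta_k^{s-1}\}\ge c\delta^p.$$
The left-hand sides sum to at most $2L_0$. The climbs of type (b) therefore have total length $\mathcal O(\delta^{-p})$. ■

With a random radius, a small decrease together with a large gradient is unlikely. The second term then disappears, and no smoothness beyond $q=1$ is needed.

**Theorem 3.3** *For $p>2$ and a randomized surrogate search,*
$$\mathbb E[T_\epsilon]=\mathcal O\big(\epsilon^{-p/(p-1)}\log(1/\epsilon)\big).$$

**Proof.** Let $\delta_1=c_0\epsilon^{1/(p-1)}$ with $c_0$ small. Consider an iteration with $\Delta_k\le\delta_1$, and condition on the past and on $\tilde f_k$. The function
$$V(r)=\min_{B(x_k;r)}\tilde f_k,\qquad r\in[\Delta_k,\theta\Delta_k],$$
is nonincreasing, hence differentiable almost everywhere. At an interior point of differentiability, moving from any minimizer $z$ along $-\nabla\tilde f_k(z)$ shows that $V'(r)\le-\|\nabla\tilde f_k(z)\|$. Thus, almost surely, $\|\nabla f(z_k)\|>\epsilon$ implies $V'(r_k)\le-\epsilon/2$.

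If the search fails, $r_k$ lies in the interval on which $V(\Delta_k)-V(r)\le(\gamma_\rho+2\kappa)\Delta_k^p$. The integral of $|V'|$ over this interval is at most $(\gamma_\rho+2\kappa)\Delta_k^p$. Therefore
$$\mathbb P\big(\text{search }k\text{ fails and }\|\nabla f(z_k)\|>\epsilon\big)\le\frac{2(\gamma_\rho+2\kappa)\Delta_k^{p-1}}{(\theta-1)\epsilon}.\tag{4}$$

Start an *attempt* at each iteration $k\le T_\epsilon$ with $\Delta_k\le\delta_1$ that is not part of an earlier attempt. End it at the first $j\ge k$ for which $j=T_\epsilon$, the search fails, or $\Delta_{j+1}>\delta_1$. Call it *lost* if it ends with a failed search at some $j<T_\epsilon$.

The radii in an attempt grow geometrically, so its length is $\mathcal O(\log(1/\epsilon))$. Summing (4) shows that, conditionally on its start, it is lost with probability at most $C\delta_1^{p-1}/\epsilon\le1/2$.

An attempt that is not lost reaches $T_\epsilon$ or decreases $f$ by at least $\rho(\delta_1/\gamma_{inc})$. There are $\mathcal O(\delta_1^{-p})$ of these, so the expected number of all attempts is $\mathcal O(\delta_1^{-p})$. Successful searches outside attempts have $\Delta_k>\delta_1$ and also number $\mathcal O(\delta_1^{-p})$. Lemma 3.1 completes the proof. ■

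## 4 Worst-case examples

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. In all examples, the model chosen at $x_0$ and after each move is the linear Taylor model, and trial steps minimize the model in the trust region. The gradients at the iterates will be small, so every rigorous iteration enters the criticality step.

### 4.1 The best and the worst search steps

The first example is a long gentle slope in one variable, in the spirit of [5].

**Theorem 4.1** *Let $q=\infty$. For every small $\epsilon$ there are a function and rigorous steps such that, for every search step, $T_\epsilon\ge c\epsilon^{-2}$ if $p\le2$, and $T_\epsilon\ge c\epsilon^{-p/(p-1)}\log(1/\epsilon)$ if $p>2$.*

**Proof.** Take $f(x)=-\chi(2\epsilon x)$ and $x_0=0$. While $|x_k|\le1/(4\epsilon)$, the function is linear with slope $-2\epsilon$ on $B(x_k;\theta\Delta_{max})$. The iterates must leave this interval by iteration $T_\epsilon$.

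The first search fails because $2\epsilon\theta\Delta_0<\rho(\Delta_0)$. In each rigorous iteration we use the exact model and $\hat\Delta_k=2\epsilon\mu$. The ratio is $1$, and we set $\Delta_{k+1}=2\epsilon\mu$.

A rigorous iteration followed by $\ell\ge0$ successful searches then covers a distance of at most $C\epsilon\gamma_{inc}^\ell$. Success requires $\gamma_\rho\Delta_k^p\le2\epsilon\theta\Delta_k$. If $p\le2$, this forces $\Delta_k\le C\epsilon$, so every step has length $\mathcal O(\epsilon)$.

If $p>2$, it forces $\ell\le\bar\ell$, where $\epsilon\gamma_{inc}^{\bar\ell}\asymp\epsilon^{1/(p-1)}$ and $\bar\ell\asymp\log(1/\epsilon)$. The average distance per iteration is at most
$$\max_{0\le\ell\le\bar\ell}\frac{C\epsilon\gamma_{inc}^\ell}{\ell+1}=\mathcal O\left(\frac{\epsilon^{1/(p-1)}}{\log(1/\epsilon)}\right).$$
Both bounds follow. ■

In the remaining examples the radius runs through a cycle. Let $M\ge1$ be the least integer with $\gamma\gamma_{inc}^M\ge1$, and let $\mu_0=(\beta+\mu)/2$. The next lemma returns the radius to the start of the cycle. Its model is the Taylor model with one partial derivative replaced by a forward difference.

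**Lemma 4.1** *Let $f(\xi,y)=\Phi(\xi)+\omega(y)$, where $\omega(y)=y^2/\mu_0$ in a fixed neighborhood of $0$. There is a constant $K$ with the following property. If the search fails at $x_k=(\xi,0)$, and $\Delta'$ is sufficiently small and satisfies $K\|\nabla\Phi(\xi)\|\le\Delta'\le\gamma\Delta_k$, then an admissible rigorous iteration gives $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta'$.*

**Proof.** Take $\hat\Delta_k=\Delta'/\gamma$, $g_k=(\nabla\Phi(\xi),\hat\Delta_k/\mu_0)$, and $H_k=0$. This model is fully linear with $\kappa_{ef}=\kappa_{eg}=L_1+1/\mu_0$. For large $K$, the quotient $\hat\Delta_k/\|g_k\|$ is close to $\mu_0$ and so lies in $[\beta,\mu]$.

The trial step $-\hat\Delta_kg_k/\|g_k\|$ moves $\xi$ by at most $\mu_0\|\nabla\Phi(\xi)\|$. It thus changes $\Phi$ by $\mathcal O(\hat\Delta_k^2/K^2)$, while it increases $\omega$ by at least $\hat\Delta_k^2/(2\mu_0)$. For large $K$ the ratio is negative, so the step is rejected and $\Delta_{k+1}=\Delta'$. ■

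**Theorem 4.2** *Let $q=\infty$ and $p>2$. For every small $\epsilon$ there are a function of two variables, search steps, and rigorous steps with $T_\epsilon\ge c\epsilon^{-p}$.*

**Proof.** Take $f(\xi,y)=-\chi(2\epsilon\xi)+y^2/\mu_0$ and $x_0=0$, and repeat the following cycle. First fail the search by choosing $z_k=x_k$, and reset the radius to $2K\epsilon$ by Lemma 4.1. Then make $M$ searches with
$$z_k=x_k+\big(\rho(\Delta_k)/(2\epsilon),\,0\big).$$
These steps have length $\mathcal O(\epsilon^{p-1})=o(\Delta_k)$, so they are local. Each gives a decrease of exactly $\rho(\Delta_k)$ and succeeds. The radius is then at least $2K\epsilon/\gamma$, and the cycle can restart.

The gradient norm equals $2\epsilon$ until $\xi$ reaches $1/(2\epsilon)$, which takes at least $c\epsilon^{-p}$ iterations. ■

### 4.2 A perfect surrogate

We now give each coordinate a double well whose second minimum lies just beyond the search radius. An exact search crosses one barrier and stops on the wall of the new well, where the gradient is large compared with the decrease obtained. The next search nearly reaches the bottom of that well, but stops on the wall of another.

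**Lemma 4.2** *Fix $s\in\{1,2,3\}$, $p>2$, and any positive function $\rho$. Let $\Delta$ tend to zero through values for which $b=\rho(\Delta)$ satisfies*
$$b=o(\Delta^{s+1}),\qquad\rho(\gamma_{inc}^{-i}\Delta)\le\gamma_{inc}^{-ip}\,b\quad(i=1,\ldots,M).\tag{5}$$
*For all sufficiently small such $\Delta$, there are a function and rigorous steps for which the exact search has $T_\epsilon\ge1/b$ whenever $\epsilon^2\le cb\Delta^{s-1}$. The function satisfies Assumption 2.1, uniformly in $\Delta$, with $q=s$ if $s<3$ and with $q=\infty$ if $s=3$.*

**Proof.** *The wells.* Fix $\nu\in(0,1/2)$ so small that
$$(1+2\nu)\gamma_{inc}^{2-p}<(1-\nu)(1-2\nu).\tag{6}$$
There will be wells of classes $i=0,\ldots,M$, with search radii and depths
$$R_i=\theta\gamma_{inc}^{i-M}\Delta,\qquad b_i=(1+2\nu)\gamma_{inc}^{(i-M)p}\,b\quad(i<M),\qquad b_M=(1-2\nu)b.$$
Let $\Lambda=1$ if $s=3$, and $\Lambda=4\theta\Delta$ otherwise. Put
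$$A=\Lambda^{s-3},\qquad w_i=\left(\frac{\nu b_i}{AR_i^2}\right)^{1/2},\qquad a_i=R_i+w_i.$$
With $h=\Delta^{s-1}$ and $w=(b/h)^{1/2}$, we have $AR_i^2\asymp h$ and $w_i\asymp w=o(\Delta)$. Define
$$P_i(t)=At^2(t-a_i)^2-b_i\,\frac{t^2(3a_i-2t)}{a_i^3},\qquad\varphi_i(t)=P_i\big(\Lambda\chi(t/\Lambda)\big).$$

Direct calculation gives
$$P_i(t)+b_i=(t-a_i)^2\Big[At^2+\frac{b_i(a_i+2t)}{a_i^3}\Big],\qquad P_i'(t)=t(t-a_i)\Big[2A(2t-a_i)+\frac{6b_i}{a_i^3}\Big].$$
Since $b_i=o(Aa_i^4)$, both $P_i(t)$ for $t\le a_i/2$ and $P_i(t)+b_i$ for $t\ge a_i/2$ equal $(1+o(1))At^2(t-a_i)^2$, uniformly in $t$.

It follows that $\varphi_i\ge-b_i$ and $\varphi_i(0)=\varphi_i'(0)=0$. Moreover, if $t\ne0$ and $\varphi_i(t)\le0$, then $|t-a_i|=\mathcal O(w)$. For $|t-a_i|=\mathcal O(w)$,
$$\varphi_i(t)+b_i=(1+o(1))AR_i^2(t-a_i)^2,\qquad|\varphi_i'(t)|\asymp h|t-a_i|.\tag{7}$$

*The function.* Take $\lceil1/b\rceil+1$ coordinates of each class, and write $i(j)$ for the class of coordinate $j$. Let
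$$f(\xi,y)=\sum_j\varphi_{i(j)}(\xi_j)+\omega(y).$$
Here $\omega$ is a fixed $C^\infty$ function with compact support, equal to $y^2/\mu_0$ near $0$. We require that its minimum over $[-\theta\Delta_0,\theta\Delta_0]$ be attained only at $\theta\Delta_0$, where $\omega=-\rho(\Delta_0)/2$ and $\omega'<0$.

The depths have a bounded sum, so $\inf f\ge-C$. The polynomial $u\mapsto\Lambda^{-s-1}P_i(\Lambda u)$ has bounded coefficients, so $|\varphi_i^{(l)}|\le C_l\Lambda^{s+1-l}$ for every $l$. For $l\ge2$, the $l$-th derivative of a separable function is a diagonal tensor, whose operator norm is its largest entry in absolute value. This gives the stated smoothness, with constants independent of the dimension.

*One search.* Call $(\xi,y)$ *regular*, with active set $I$, if $y=0$, $\xi_j=0$ for $j\notin I$, and $\varphi_{i(j)}(\xi_j)<0$ for $j\in I$. Its *excess* is
$$e=f(\xi,y)+\sum_{j\in I}b_{i(j)}\ge0.$$
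By (7), at a regular point,
$$\sum_{j\in I}(\xi_j-a_{i(j)})^2\asymp e/h,\qquad\|\nabla f\|^2\asymp he.\tag{8}$$

Let $x$ be regular, with excess $e\le\nu b$ and with an inactive coordinate of class $i$. We claim that every minimizer $z$ of $f$ on $B(x;R_i)$ is regular, that its active set is $I$ together with one index of class $i$, and that its excess is $(\nu+o(1))b_i$.

Resetting one coordinate of $z$ to its value at $x$ keeps the point in the ball. Hence no summand of $f$ is larger at $z$ than at $x$. In particular, $y=0$ at $z$, and the summands indexed by $I$ remain negative.

Let $J$ index the other nonzero coordinates of $z$. Each of them equals $(1+o(1))R_{i(j)}$, so
$$\sum_{j\in J}R_{i(j)}^2\le(1+o(1))R_i^2.$$
Thus $J$ is either a single index of class $i$, or a possibly empty set of indices of lower classes. In the second case, since $b_l/R_l^2$ increases with $l<M$, inequality (6) gives
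$$\sum_{j\in J}b_{i(j)}\le(1+o(1))\frac{(1+2\nu)\gamma_{inc}^{2-p}}{1-2\nu}\,b_i\le(1-\nu-c)b_i.\tag{9}$$

Now consider the point obtained by moving every active coordinate of $x$ to its $a_{i(j)}$, and spending the remaining distance on an inactive coordinate of class $i$. By (8), that coordinate reaches $(R_i^2-\mathcal O(w^2))^{1/2}=R_i-o(w)$. By (7) and the definition of $w_i$, the value of $f$ there is
$$-\sum_{j\in I}b_{i(j)}-(1-\nu+o(1))b_i.$$
In view of (9), this excludes the second case. It also shows that $z$ is regular with excess at most $(\nu+o(1))b_i$. The new coordinate of $z$ is at most $R_i=a_i-w_i$, so (7) gives the reverse inequality. The claim is proved.

We conclude that $\|\nabla f(z)\|^2\asymp hb$ and
$$f(x)-f(z)=e+(1-\nu+o(1))b_i.$$
If $i<M$, the search succeeds, by (5) and because $(1-\nu)(1+2\nu)>1$. The new excess is again at most $\nu b$, by (6). If $i=M$, the decrease is at most $(1-2\nu+2\nu^2+o(1))b<b$, and the search fails.

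*The run.* Let $x_0$ have one coordinate of class $0$ equal to $R_0$ and all others zero. It is regular, with $f(x_0)<0$ and excess $(\nu+o(1))b_0\le\nu b$.

On $B(x_0;\theta\Delta_0)$, only $\mathcal O(\Delta^{-2})$ of the well terms can be negative at once, so their sum is at least $-Cb/\Delta^2=o(1)$. The $y$-coordinate of $z_0$ therefore tends to $\theta\Delta_0$. Hence $\|\nabla f(z_0)\|\ge c$ and $d_0\le\rho(\Delta_0)/2+o(1)$, so the first search fails.

At a regular point with $e\le\nu b$, (5) and (8) give $\|\nabla f\|=o(\Delta)$. Lemma 4.1 can thus reset the radius to $\gamma_{inc}^{-M}\Delta$. The searches with radii $R_0,\ldots,R_{M-1}$ succeed, and the one with radius $R_M$ fails. Since $\gamma_{inc}^{-M}\Delta\le\gamma\Delta$, the radius can be reset again.

Each cycle activates one coordinate of each class below $M$, so at least $\lceil1/b\rceil$ cycles are completed. All their iterates and search points have $\|\nabla f\|^2\asymp hb$. ■

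We can now show that Theorem 3.2 is sharp even when the surrogate has no error.

**Theorem 4.3** *Let $p>2$ and $q\in\{1,2,\ldots,\infty\}$. For every small $\epsilon$ there are a function, whose dimension may depend on $\epsilon$, and rigorous steps for which the exact search has*
$$T_\epsilon\ge c\big(\epsilon^{-p/(p-1)}\log(1/\epsilon)+\epsilon^{-2p/(p+s-1)}\big).$$

**Proof.** Theorem 4.1 supplies the first term, which dominates when $p\le s+1$. If $p>s+1$, then (5) holds for $\rho(\Delta)=\gamma_\rho\Delta^p$. Lemma 4.2, with $\Delta=C\epsilon^{2/(p+s-1)}$ and $C$ large, supplies the second term. ■

For $q\ge3$, the exponent $\max\{p/(p-1),2p/(p+2)\}$ is smallest at $p=4$, where it equals $4/3$. Forcing functions that are not powers cannot lower it.

**Theorem 4.4** *Let $\rho$ be any positive function and let $q=\infty$. There are arbitrarily small $\epsilon$ for which some function, whose dimension may depend on $\epsilon$, and some rigorous steps give $T_\epsilon\ge c\epsilon^{-4/3}$ with the exact search.*

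**Proof.** Consider the grid $\{\gamma_{inc}^{-j}:j\in\mathbb N\}$, and put $\sigma_j=\gamma_{inc}^{4j}\rho(\gamma_{inc}^{-j})$.

Suppose first that $\sigma_j\not\to0$. Then for some $c_0>0$ there are arbitrarily small grid points $\Delta$ with $\rho(\Delta)\ge c_0\Delta^4$. Choose $\epsilon\asymp\Delta^3$ such that $2\epsilon\mu$ is a grid point and $2\epsilon\theta<c_0\Delta^3$. Use the function and rigorous steps of Theorem 4.1.

After the first iteration all radii lie on the grid. They never exceed $\Delta$, because a search with $\Delta_k=\Delta$ fails. Every step then has length at most $\theta\Delta$, and $T_\epsilon\ge c/(\epsilon\Delta)\asymp\epsilon^{-4/3}$.

Suppose now that $\sigma_j\to0$. Since $\sigma_j>0$, infinitely many $j$ satisfy $\sigma_j\ge\sigma_l$ for all $l>j$. The corresponding $\Delta=\gamma_{inc}^{-j}$ satisfy (5) with $s=3$ and $p=4$. Lemma 4.2 gives $T_\epsilon\ge1/b$ for $\epsilon^2=cb\Delta^2$. As $b=o(\Delta^4)$, we have $b^{3/2}=o(\epsilon^2)$, so eventually $1/b\ge\epsilon^{-4/3}$. ■

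## 5 Concluding remarks

The forcing function has two roles in the framework of [9]. It bounds the harm done by a poor search step and, through the shared radius, it bounds how far a good local one can move. For $p\ge2$ the two effects have conjugate exponents.

When $s=3$, the function of Lemma 4.2 is a quartic polynomial on every search ball after the first. It therefore coincides there with its Taylor models of degree four and higher. The obstacle is the practice of minimizing over a ball of prescribed radius. By Theorem 3.3, a random radius lets Taylor surrogates of degree $q\ge2$, with $p=q+1$, attain the order $\epsilon^{-(q+1)/q}$ of [1] in expectation, up to a logarithm.

Our bounds count iterations and ignore the cost of building and minimizing surrogates. They concern local searches with a fixed expansion factor. The double-well example uses a dimension that grows as $\epsilon$ decreases, and rigorous models whose gradient error is proportional to the radius, as full linearity permits. We have not determined whether the $4/3$ barrier persists in a fixed dimension or with exact model gradients. Nor have we determined whether a forcing function other than a power can remove the logarithm present at $p=4$.

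## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 163:359–368, 2017.

[2] A. J. Booker, J. E. Dennis Jr., P. D. Frank, D. B. Serafini, V. Torczon, and M. W. Trosset. A rigorous framework for optimization of expensive functions by surrogates. *Structural Optimization*, 17:1–13, 1999.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *Advances in Neural Information Processing Systems 33*, 2020.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

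[6] A. R. Conn, K. Scheinberg, and L. N. Vicente. Global convergence of general derivative-free trust-region algorithms to first and second order critical points. *SIAM J. Optim.*, 20:387–415, 2009.

[7] F. E. Curtis, D. P. Robinson, and M. Samadi. A trust region algorithm with a worst-case iteration complexity of $\mathcal O(\epsilon^{-3/2})$ for nonconvex optimization. *Math. Program.*, 162:1–32, 2017.

[8] R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.*, 26:1987–2011, 2016.

[9] S. Gratton and L. N. Vicente. A surrogate management framework using rigorous trust-region steps. *Optim. Methods Softw.*, 29:10–23, 2014. Numbering refers to the preprint of August 22, 2012.

[10] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: A new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.

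[11] Y. Ha and S. Shashaani. Iteration complexity and finite-time efficiency of adaptive sampling trust-region methods for stochastic derivative-free optimization. arXiv:2305.10650, 2023.

[12] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.
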